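# On the existence of the iterates of a Hummel-Seebeck type method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hummel-Seebeck type method for variational inclusions is implicit and uses only first derivatives. We ask how much smoothness is needed for its iterates to exist. Near a solution where the inverse mapping is pseudo-Lipschitz, a Lipschitz first derivative is enough. We show that in Hilbert space no weaker modulus of continuity is. For every non-Lipschitz modulus ω, there is a diffeomorphism f of ℓ², whose derivative has modulus ω and is arbitrarily close to the identity, such that the method for f(x) = 0 has no first iterate from any starting point other than the solution. With a merely continuous derivative, such a map exists on every infinite-dimensional separable Banach space. For a β-Hölder derivative, 0 < β < 1, the subproblem at a small distance ε from a pseudo-Lipschitz solution can be solved up to a residual of order ε^{1/(1−β)}, and this order is sharp in ℓ². On Tsirelson's original space, by contrast, a uniformly continuous derivative gives exact iterates near such a solution, provided that the set-valued part has a closed convex graph.

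*Key words and phrases.* Set-valued mappings, pseudo-Lipschitzness, implicit methods, fixed-point-free maps, Tsirelson's space.

*Mathematics Subject Classification.* 47H04, 47H10, 65K10, 46B20.

## 1. Introduction

In [15], Jean-Alexis used a two-point Taylor formula of Hummel and Seebeck [13] to derive the iteration

$$0\in f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1}) \tag{1}$$

for the variational inclusion

$$0\in f(x)+F(x). \tag{2}$$

Suppose that $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$. Then (1) admits cubically convergent sequences when $\nabla^2f$ is Lipschitz [15], and their stability is studied in [9]. Jean-Alexis and Pietrus [16] obtained the order $2+\alpha$ when $\nabla^2f$ is $\alpha$-Hölder. Multipoint versions under center-Hölder conditions are treated in [4], and inexact versions in finite dimension in [3]. All these works assume a second derivative, although none occurs in (1). For Newton's method, a Hölder first derivative is enough [18].

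We ask whether (1) also survives this weakening. The difficulty comes before any question of speed: the unknown $x_{k+1}$ appears inside $\nabla f$, and it may fail to exist. We prove that in Hilbert space, and in the usual function spaces, the Lipschitz condition on $\nabla f$ is the exact threshold. Below it, the method can be undefined at every starting point other than the solution, for an equation on which Newton's method converges globally. We also find the sharp accuracy to which (1) can still be solved in the Hölder case.

This recalls the failure of Peano's theorem in infinite dimension, due to Dieudonné [7] and Godunov [11]. The analogy holds for continuous derivatives, but not for uniformly continuous ones, for which Tsirelson's space is an exception. We know of no earlier study of these questions for (1).

In what follows, $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is $C^1$, and $F:X\to2^Y$ has closed graph. We write $\mathbb B_r(x)$ for closed balls and set

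$$H(x,y)=f(x)+\tfrac12\big(\nabla f(x)+\nabla f(y)\big)(y-x).$$

A *step from* $x$ is a point $y\in X$ with $0\in H(x,y)+F(y)$. Equations correspond to $F\equiv\{0\}$.

For $x^*\in G^{-1}(0)$, the mapping $G^{-1}$ is *pseudo-Lipschitz* around $(0,x^*)$ with constant $M_0$ if there are $a,b>0$ such that

$$\operatorname{dist}(y,G^{-1}(w'))\le M_0\|w-w'\|\quad\text{for } w,w'\in\mathbb B_b(0),\ y\in G^{-1}(w)\cap\mathbb B_a(x^*).$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Either $\omega(t)\le Kt$ for some $K$, or $\omega(t)/t\to\infty$ as $t\to0$. In the second case we call $\omega$ *non-Lipschitz*. We say that $\nabla f$ *has modulus* $\omega$ on a set if $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ there.

We use two conditions on $X$.

**(S)** There is a non-compact bounded operator from $X$ to $\ell^p$ for some $2\le p<\infty$, or $X$ contains a complemented copy of $c_0$.

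The spaces $c_0$, $\ell^1$, $L^1(0,1)$ and $C[0,1]$ satisfy (S). So does every infinite-dimensional superreflexive space. Indeed, its dual contains a normalized basic sequence with an upper $\ell^{p'}$-estimate for some $1<p'\le2$ [14], and evaluation on this sequence is a non-compact operator into $\ell^p$.

**(T)** The space $X$ is separable and reflexive, and there is $D\ge1$ such that, for each $N$, every weakly null sequence in the unit ball has $N$ terms $z_1,\dots,z_N$ with $\|\sum a_iz_i\|\le D\max|a_i|$ for all scalars $a_i$.

Finite-dimensional spaces satisfy (T). Tsirelson's original space [19] is reflexive and has a 1-unconditional basis for which $\|z_1+\dots+z_N\|\le2\max\|z_i\|$ whenever the $z_i$ are successive blocks supported beyond $N$. It therefore satisfies (T) with $D=3$.

## 2. Main results

Our principal result concerns equations.

**Theorem 2.1.** *Let $X$ be an infinite-dimensional separable Banach space and let $\eta>0$.*

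*(i) There is a $C^1$ map $f:X\to X$, with $f(0)=0$ and $\|\nabla f-I\|\le\eta$ on $X$, such that*

$$\inf_{y\in X}\|H(x,y)\|>0\quad\text{for every }x\ne0 .$$

*(ii) If $X$ satisfies* (S) *and $\omega$ is a non-Lipschitz modulus, then $f$ can be chosen so that $\nabla f$ has modulus $\omega$ on $X$.*

*(iii) If $X$ satisfies* (S) *and $\omega(t)=Kt^\beta$, with $K>0$ and $0<\beta<1$, then $f$ in (ii) can be chosen so that, for every unit vector $u$, there is $c_u>0$ with*

$$\inf_{y\in X}\|H(su,y)\|\ge c_u\,s^{1/(1-\beta)},\qquad 0<s\le1 .$$

*If $X$ is not separable, the same statements hold with $x$ and $u$ restricted to a nonempty open cone.*

For $\eta<1/3$, the map $f$ is a bi-Lipschitz diffeomorphism. Newton's method converges to $0$ from every point, since each of its iterations multiplies the norm by at most $2\eta/(1-\eta)$.

The next theorem shows that (ii) and (iii) are optimal. Its case $\beta=1$ is essentially the contraction argument of [16].

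**Theorem 2.2.** *Let $x^*$ solve (2), and let $(f+F)^{-1}$ be pseudo-Lipschitz around $(0,x^*)$ with a constant smaller than $M$. Suppose that $\nabla f$ has modulus $Kt^\beta$ near $x^*$, where $0<\beta\le1$. Then, for every $x$ close enough to $x^*$, there is $y$ with*

$$\|y-x^*\|\le2MK\|x-x^*\|^{1+\beta}$$

*which is a step from $x$ if $\beta=1$, and which satisfies*

$$\operatorname{dist}\big(0,H(x,y)+F(y)\big)\le\big(4KM^\beta\|x-x^*\|\big)^{1/(1-\beta)}\quad\text{if }\beta<1.$$

Thus, with this tolerance, the inexact method has sequences converging locally with order $1+\beta$. In some spaces no tolerance is needed.

**Theorem 2.3.** *Let $X$ satisfy* (T) *and let $F$ have a closed convex graph. Let $x^*$ solve (2), let $(f+F)^{-1}$ be pseudo-Lipschitz around $(0,x^*)$, and let $\nabla f$ have some modulus $\omega$ near $x^*$. Then there is $C$ such that, from every $x$ close enough to $x^*$, there is a step $y$ with*

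$$\|y-x^*\|\le C\|x-x^*\|\,\omega(\|x-x^*\|).$$

*In particular, (1) has a superlinearly convergent sequence from each such starting point.*

In finite dimension a continuous derivative has a modulus on every ball. Theorems 2.1 and 2.3 therefore give the following.

**Corollary 2.4.** *A Banach space $X$ is finite-dimensional if and only if, for every $C^1$ map $f:X\to X$ with $f(0)=0$ and $\nabla f(0)$ invertible, the method for $f(x)=0$ has a step from every point near $0$.*

For uniformly continuous derivatives, we do not decide the spaces that satisfy neither (S) nor (T).

The proofs rest on three lemmas. The first is a smooth version of the construction of Lin and Sternfeld [17], from whom we take the idea of working on a fan of triangles. Smooth maps without approximate fixed points were obtained in [2] for spaces with a smooth Lipschitz bounded starlike body. Here we need values in $\ell^1$, so that the map can be transferred to spaces with no smoothness. The unit vectors of sequence spaces are denoted by $e_0,e_1,\dots$

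**Lemma 2.5.** *Let $E=c_0$, or $E=\ell^p$ with $2\le p<\infty$. There are $c>0$ and a $C^1$ map $\gamma:E\to\ell^1$, with $\gamma$ and $\nabla\gamma$ bounded, such that*

$$\|v-t\gamma(v)\|_E\ge c\quad\text{for all }v\in E,\ t\in[1,6]. \tag{3}$$

*If $E=\ell^p$, then $\nabla\gamma$ is also Lipschitz.*

*Proof of Lemma 2.5. Step 1: a continuous model.* For $\tau\ge0$, put $q(\tau)=\sum_n(1-|\tau-n|)_+e_n$. This curve is injective and $\|q(\tau)\|_1=1$. The set

$$\Delta=\{sq(\tau):0\le s\le6,\ \tau\ge0\}$$

is the union of the triangles $\Delta_n=\operatorname{conv}\{0,6e_n,6e_{n+1}\}$. Define $g:\Delta\to\ell^1$ by

$$g(sq(\tau))=\begin{cases}\max\{1-6s,\,1-\tau\}\,e_0,&0\le s\le1/6,\\ \max\{6s-1,\,1-\tau\}\,q((\tau-1)_+),&1/6\le s\le1/3,\\ q((\tau+12s-5)_+),&1/3\le s\le1/2,\\ q(\tau+1),&1/2\le s\le6.\end{cases}$$

The formulas agree where they overlap, and $\|g(v)-e_0\|_1\le6\|v\|_1$ near $0$. Also $tg(v)\in\Delta$ for $0\le t\le6$.

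Suppose that $sq(\tau)=tg(sq(\tau))$ with $t\ge1$. Since $g(0)=e_0$, we have $s>0$. In the first two cases, comparing directions gives $\tau=0$, and then $s=t$, which is impossible. In the third case, comparing norms gives $s=t$ again. In the fourth, we get $\tau=\tau+1$. So this equation has no solution.

The linear isometry that fixes $e_0$ and sends $e_n$ to $e_{n+1}$ for $n\ge1$ commutes with $g$ on $\Delta_n$ for $n\ge2$. By compactness of $\Delta_0\cup\Delta_1\cup\Delta_2$, there is therefore $\delta>0$ with

$$\|v-tg(v)\|_\infty\ge2\delta\quad\text{on }\Delta\times[1,6].$$

For the same reason $g$ is uniformly continuous on the sets $\Delta_n\cup\Delta_{n+1}$, uniformly in $n$. Two nearby points that do not lie in one such set have disjoint supports, so both are near $0$. Hence $g$ is uniformly continuous from $(\Delta,\|\cdot\|_\infty)$ to $\ell^1$.

For $v\in\ell^\infty$, let $Pv=((v_n-\delta)_+)_n$. If $\|v-a\|_\infty\le\delta$ with $a\in\Delta_n$, then $0\le Pv\le a$ coordinatewise. So $Pv\in\Delta_n$, and also $\|Pv-v\|_\infty\le\delta$. Thus $g_1=g\circ P$ is defined and uniformly continuous on $\{v\in\ell^\infty:\operatorname{dist}_\infty(v,\Delta)<\delta\}$, where it satisfies

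$$\|v-tg_1(v)\|_\infty\ge\delta,\qquad t\in[1,6]. \tag{4}$$

*Step 2: a cut-off.* Let $b:E\to[0,1]$ be $C^1$ with bounded derivative, equal to $1$ near $0$ and to $0$ outside the unit ball. On $\ell^p$ we take a smooth function of $\|v\|_p^p$, and then $\nabla b$ is Lipschitz. On $c_0$ we take a smooth function of an equivalent norm that is $C^1$ away from $0$ (see [5]).

Put $\lambda_*(v)=b(4v/\delta)$, and choose $0<\varrho\le\delta/4$ with $\lambda_*=1$ on $\mathbb B_{10\varrho}(0)$. Let

$$Z=\{(a,a')\in[0,\infty)^2:a+a'\le6,\ \max(a,a')\ge4\varrho\}.$$

Take a smooth $\chi:\mathbb R^2\to[0,1]$ equal to $1$ near $Z$ and to $0$ at sup-distance more than $\varrho$ from $Z$. Set

$$\lambda_n(v)=\chi(v_n,v_{n+1})\,b\Big(\frac{v-v_ne_n-v_{n+1}e_{n+1}}{\varrho}\Big),\qquad \lambda=1-(1-\lambda_*)\prod_n(1-\lambda_n).$$

If $\lambda_n(v)\ne0$, then $\max(v_n,v_{n+1})\ge3\varrho$, and every other coordinate has absolute value at most $\varrho$. So the supports of $\lambda_n$ and $\lambda_m$ are at distance at least $2\varrho$ when $|n-m|\ge2$. It follows that $\lambda$ is $C^1$ with bounded derivative, and that $\nabla\lambda$ is Lipschitz if $E=\ell^p$.

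The function $\lambda$ vanishes where $\operatorname{dist}_\infty(v,\Delta)>\delta/4$. Each $a\in\Delta_n$ satisfies either $(a_n,a_{n+1})\in Z$ or $\|a\|_E\le8\varrho$. Hence there is $\delta_1\in(0,\delta]$ such that $\lambda(v)=1$ whenever $\operatorname{dist}_E(v,\Delta)<\delta_1$.

*Step 3: smoothing.* Let $U_n=\{v\in E:\operatorname{dist}_\infty(v,\Delta_n)<\delta/2\}$ and $U=\bigcup U_n$. Let $\xi=(\xi_m)$ be independent random variables with a common smooth density supported in $[-\delta',\delta']$, where $\delta'<\delta/2$. Define $g_2(v)=\mathbb E\,g_1(v+\xi)$ on $U$.

For $v\in U_n$, the vector $P(v+\xi)$ depends only on the coordinates $n$ and $n+1$. On $U_n$, therefore, $g_2$ is the convolution in two variables of a function bounded by $1$ with a fixed smooth density. Its first and second derivatives are bounded independently of $n$. By uniform continuity, we can fix $\delta'$ so that $6\|g_2-g_1\|_1\le\delta_1/2$ on $U$.

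Put $\gamma=\lambda g_2$ on $U$ and $\gamma=0$ elsewhere. This map has the required regularity. For $t\in[1,6]$, the point $t\gamma(v)$ is within $\delta_1/2$ of $\Delta$, because $t\lambda(v)g_1(v)\in\Delta$ on $U$.

Suppose that $\|v-t\gamma(v)\|_E<\delta_1/2$. Then $\operatorname{dist}_E(v,\Delta)<\delta_1$, so $\lambda(v)=1$. This gives $\|v-tg_1(v)\|_\infty<\delta_1\le\delta$, contrary to (4). Thus (3) holds with $c=\delta_1/2$. ∎

The second lemma places countably many independent copies of $\gamma$ in $X$.

**Lemma 2.6.** *Let $X$ be infinite-dimensional and let $\nu$ range over a countable set. There are a Banach space $E$, constants $C_0\ge1$ and $0<c\le1/4$, operators $A_\nu:X\to E$ of norm at most $1$, and $C^1$ maps $g_\nu:E\to X$, such that*

*(a) $\|g_\nu\|\le C_0$ and $\|\nabla g_\nu\|\le C_0$ on $E$;*

*(b) $A_\nu\circ g_{\nu'}=0$ for $\nu\ne\nu'$;*

*(c) $\|v-tA_\nu g_\nu(v)\|\ge c$ for all $v\in E$ and $t\in[1,6]$.*

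*If $X$ satisfies* (S)*, we can also take every $\nabla g_\nu$ to be $C_0$-Lipschitz.*

*Proof of Lemma 2.6.* By the Josefson-Nissenzweig theorem [6, Chapter XII], $X^*$ contains a weak\*-null sequence of unit vectors. It defines a non-compact operator $B:X\to E=c_0$. If there is a non-compact operator into $E=\ell^p$, with $2\le p<\infty$, we take that one as $B$ instead.

Choose a bounded sequence whose images under $B$ are separated and converge coordinatewise. Taking differences gives a bounded sequence $(x_n)$ such that $(Bx_n)$ is bounded away from $0$ and tends to $0$ coordinatewise. A subsequence of $(Bx_n)$ is then equivalent to the unit vector basis of $E$ and spans a complemented subspace [1, Proposition 2.1.3]. After passing to this subsequence and rescaling, we obtain $A:X\to E$ with $\|A\|\le1$ and $Ax_n=e_n$. Define $J:\ell^1\to X$ by $Je_n=x_n$.

Split the coordinates into disjoint infinite sets $N_\nu$. Let $\iota_\nu$ copy a sequence onto $N_\nu$, and let $\Pi_\nu$ read off the coordinates in $N_\nu$. With $\gamma$ from Lemma 2.5, set

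$$A_\nu=\Pi_\nu A,\qquad g_\nu=J\iota_\nu\gamma.$$

Then $A_\nu g_\nu=\gamma$, and (a)–(c) follow. The derivatives are uniformly Lipschitz if $E=\ell^p$.

It remains to obtain Lipschitz derivatives when $X$ contains a complemented copy of $c_0$. Take $A:X\to c_0$ and $J:c_0\to X$ with $AJ=I$ and $\|A\|\le1$. In the spirit of Dieudonné's example [7], use the same formulas with

$$\gamma(v)=e_0+\sum_n\theta(v_n)e_{n+1},$$

where $\theta:\mathbb R\to[0,1]$ is smooth, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$. As a map from $c_0$ to itself, $\gamma$ is bounded and has bounded first and second derivatives. If $t\ge1$ and $\|v-t\gamma(v)\|_\infty\le1/2$, then induction gives $v_n\ge1/2$ for all $n$. This is impossible in $c_0$. ∎

The last lemma is not new in substance. It transfers to $X$ the results of Wells [20] and Hájek [12] on $c_0$. We include a proof, based on Wells's staircase argument.

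**Lemma 2.7.** *Let $X$ satisfy* (T)*, and let $\varphi:X\to\mathbb R$ be $C^1$, with $\nabla\varphi$ of modulus $\omega$ on $\mathbb B_\varrho(x^*)$. Then $\varphi$ is weakly sequentially continuous on $\mathbb B_{\varrho/(2D+1)}(x^*)$.*

*Proof of Lemma 2.7.* Suppose not. After passing to a subsequence and possibly changing the sign of $\varphi$, there are points $y$ and $y+z_n$ in the smaller ball, with $z_n\to0$ weakly and $\varphi(y+z_n)-\varphi(y)\ge\kappa>0$.

Fix $m\ge2$ and let $N=m^m+1$. By (T), we may assume that

$$\Big\|\sum_{i\le N}a_iz_i\Big\|\le\frac{2D\varrho}{2D+1}\max|a_i|.$$

Averaging over permutations $\pi$, define the symmetric function

$$\Phi(a)=\frac1{N!}\sum_\pi\varphi\Big(y+\sum_{i\le N}a_{\pi(i)}z_i\Big),\qquad a\in[0,1]^N.$$

Let $L$ bound $\|\nabla\varphi\|$ on $\mathbb B_\varrho(x^*)$. Then

$$\|\nabla\Phi\|_1\le\varrho L,\qquad \|\nabla\Phi(a)-\nabla\Phi(a')\|_1\le\varrho\,\omega(\varrho\|a-a'\|_\infty),\qquad \Phi(e_N)-\Phi(0)\ge\kappa.$$

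Consider nonempty sets $I_0\supset\dots\supset I_m$ with $|I_{k+1}|\le2|I_k|/m$, and a point $a^0\in[0,1]^N$ vanishing on $I_0$. Put $a^k=a^0+\frac1m\sum_{j=1}^k\mathbf 1_{I_j}$. The coordinates of $a^k$ in $I_k$ are equal, so by symmetry the corresponding partial derivatives of $\Phi$ are equal too. Hence $|\nabla\Phi(a^k)\mathbf 1_{I_{k+1}}|\le2\varrho L/m$. Summing the $m$ increments gives

$$|\Phi(a^m)-\Phi(a^0)|\le\varepsilon_m:=2\varrho L/m+\varrho\,\omega(\varrho/m).$$

Apply this first to $a^0=e_N$ and $I_k=\{1,\dots,m^{m-k}\}$, and then to $a^0=0$ and the sets $I_k\cup\{N\}$. Both paths end at the same point. Therefore $\kappa\le2\varepsilon_m$, which is false for large $m$. ∎

*Proof of Theorem 2.1.* We add to the identity countably many small, rapidly oscillating terms. For each pair $(x,y)$ that might give a step, one of these terms turns a component of $H(x,y)$ into a rescaled copy of the expression in Lemma 2.6(c).

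We may assume that $\eta\le1/100$. Let $(\phi_i)_{i\ge1}$ be functionals of norm one, and put

$$\mathcal C_i=\{x:\phi_i(x)>\|x\|/2\}.$$

If $X$ is separable, choose the $\phi_i$ to norm a dense sequence of the unit sphere. The open cones $\mathcal C_i$ then cover $X\setminus\{0\}$. Otherwise choose them arbitrarily. It suffices to prove the assertions on $\bigcup\mathcal C_i$.

*Step 1: construction.* Apply Lemma 2.6 with the indices $\nu=(i,k,j)$, where $i\ge1$, $k\in\mathbb Z$ and $j\in\{0,1,2\}$. Fix $\mu=c/(54C_0)$. Fix also a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-3/4,3/4]$.

For each $\nu$, write $d=2^k$ and $r=r_{i,k}$, where the radii $0<r_{i,k}\le2^k$ will be chosen in Step 3. Define

$$\sigma_\nu(s)=\frac{16\mu r^2}{3d}\,\zeta\Big(\frac sd\Big)\Big[\sin\Big(\frac s{\mu r}+\frac{2\pi j}3\Big)-\sin\frac{2\pi j}3\Big],$$

$$\psi_\nu(z)=\sigma_\nu(\phi_i(z))\,g_\nu(A_\nu z/r).$$

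Below, $C$ denotes constants independent of $\nu$ and of the radii. Since $r\le d$, we have $|\sigma_\nu|\le Cr^2/d$, $|\sigma_\nu'|\le Cr/d$ and $|\sigma_\nu''|\le C/d$. Hence

$$\psi_\nu(0)=0,\qquad\|\nabla\psi_\nu\|\le Cr/d. \tag{5}$$

Under (S), we also have

$$\|\nabla\psi_\nu(z)-\nabla\psi_\nu(z')\|\le\frac Cd\min\{r,\|z-z'\|\}. \tag{6}$$

Assume that the radii satisfy

$$\sum_\nu Cr/d\le\eta. \tag{7}$$

Then $f(z)=z+\sum_\nu\psi_\nu(z)$ is $C^1$, with $f(0)=0$ and $\|\nabla f-I\|\le\eta$.

*Step 2: the lower bound.* Let $x\in\mathcal C_i$, and choose $k$ with $d=2^k\le\phi_i(x)<2d$. We claim that

$$\|H(x,y)\|\ge c\,r_{i,k}/2\quad\text{for every }y\in X. \tag{8}$$

Suppose that (8) fails for some $y$, so that $\|H(x,y)\|<d/8$. We have $\|x\|<4d$ and

$$H(x,y)=y+(f(x)-x)+\tfrac12\big(\nabla f(x)+\nabla f(y)-2I\big)(y-x).$$

Therefore $\|y\|\le d/8+8\eta d+\eta\|y\|$, which gives $\|y\|\le d/4$. For $h=y-x$, it follows that

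$$\|h\|\le5d,\qquad 3d/4\le-\phi_i(h)\le9d/4.$$

Choose $j$ so that $\kappa:=\cos\big(\phi_i(y)/(\mu r)+2\pi j/3\big)\ge1/2$, and let $\nu=(i,k,j)$. Since $|\phi_i(y)|\le d/4$, we have $\sigma_\nu'(\phi_i(y))=16r\kappa/(3d)$. Since $\phi_i(x)\ge d$, the map $\psi_\nu$ vanishes near $x$. By Lemma 2.6(b), the operator $A_\nu$ annihilates all the other terms $\psi_{\nu'}$. Setting $v=A_\nu y/r$, we obtain

$$\begin{aligned}A_\nu H(x,y)&=A_\nu y+\tfrac12A_\nu\nabla\psi_\nu(y)h\\&=r\big(v-tA_\nu g_\nu(v)\big)+\frac{\sigma_\nu(\phi_i(y))}{2r}A_\nu\nabla g_\nu(v)A_\nu h,\end{aligned}$$

where

$$t=-\frac{8\kappa\,\phi_i(h)}{3d}\in[1,6].$$

The first term has norm at least $cr$, by Lemma 2.6(c). The second has norm at most

$$\frac1{2r}\cdot\frac{32\mu r^2}{3d}\cdot C_0\cdot5d=\frac{80}3\mu C_0r<\frac{cr}2.$$

Since $\|A_\nu\|\le1$, this gives $\|H(x,y)\|\ge cr/2$, a contradiction. So (8) holds.

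*Step 3: choice of the radii.* Any radii satisfying (7) give (i).

For (ii), concavity and monotonicity of $\omega$ give $\min\{r,s\}\le r\,\omega(s)/\omega(r)$ for all $s\ge0$. Since $r/\omega(r)\to0$ as $r\to0$, we can choose the radii so small that (7) holds and

$$\sum_\nu\frac{Cr}{d\,\omega(r)}\le1.$$

By (6), $\nabla f$ then has modulus $\omega$.

For (iii), choose the radii with $k>0$ as in (ii), so that their total contributions to (7) and to the modulus are at most $\eta/2$ and $\omega/2$. For $k\le0$, put

$$r_{i,k}=(\varepsilon2^{-i}2^k)^{1/(1-\beta)},\qquad 0<\varepsilon\le1.$$

Then $r\le d\le1$ and $1/d=\varepsilon2^{-i}r^{\beta-1}$. For fixed $i$, these radii form a geometric progression with ratio $2^{1/(1-\beta)}$. Consequently

$$\sum_{k\le0}\frac{\min\{r,s\}}d=\varepsilon2^{-i}\Big(\sum_{r\le s}r^\beta+s\sum_{r>s}r^{\beta-1}\Big)\le C_\beta\,\varepsilon2^{-i}s^\beta,$$

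where $C_\beta$ depends only on $\beta$. Taking $s=1$ also bounds $\sum_{k\le0}r/d$. Summing over $i$ and $j$, we see that for small $\varepsilon$ condition (7) holds and $\nabla f$ has modulus $\omega$.

Finally, let $u\in\mathcal C_i$ be a unit vector and let $0<s\le1$. The scale associated with $x=su$ in Step 2 satisfies $s/4<d\le1$. So (8) gives

$$\inf_y\|H(su,y)\|\ge\frac c2\big(\varepsilon2^{-i-2}s\big)^{1/(1-\beta)}.\qquad∎$$

*Proof of Theorem 2.2.* Let $G=f+F$, and let $a,b$ be the radii in the pseudo-Lipschitz property. Put $\varepsilon=\|x-x^*\|$. We take $\varepsilon$ so small that the Hölder condition holds on $\mathbb B_\varepsilon(x^*)$ and

$$\varepsilon\le a,\qquad2K\varepsilon^{1+\beta}\le b,\qquad MK(2\varepsilon)^\beta\le1/4.$$

Set $R(y)=H(x,y)-f(y)$, so that $H(x,y)+F(y)=R(y)+G(y)$. Integrating $\nabla f$ along $[x,x^*]$ gives $\|R(x^*)\|\le K\varepsilon^{1+\beta}$. For $y,y'\in\mathbb B_\varepsilon(x^*)$, we have

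$$\begin{aligned}R(y)-R(y')={}&\tfrac12\big(\nabla f(x)+\nabla f(y')\big)(y-y')-\big(f(y)-f(y')\big)\\&+\tfrac12\big(\nabla f(y)-\nabla f(y')\big)(y-x),\end{aligned}$$

and hence

$$\|R(y)-R(y')\|\le K(2\varepsilon)^\beta\|y-y'\|+K\varepsilon\|y-y'\|^\beta. \tag{9}$$

Start from $y_0=x^*$ and $w_0=0$. Given $w_n\in G(y_n)$, put $w_{n+1}=-R(y_n)$ and $d_n=\|w_{n+1}-w_n\|$. Then

$$\operatorname{dist}(0,H(x,y_n)+F(y_n))\le d_n,$$

and $y_n$ is a step if $d_n=0$. We stop if

$$d_n\le4K\varepsilon M^\beta d_n^\beta. \tag{10}$$

Otherwise we choose $y_{n+1}\in G^{-1}(w_{n+1})$ with $\|y_{n+1}-y_n\|\le Md_n$. By (9),

$$d_{n+1}\le d_n/4+K\varepsilon M^\beta d_n^\beta\le d_n/2.$$

By induction, all the points constructed satisfy

$$\|w_n\|\le2d_0\le b,\qquad\|y_n-x^*\|\le2Md_0\le2MK\varepsilon^{1+\beta}\le\varepsilon/2.$$

This justifies each use of (9) and of the pseudo-Lipschitz property.

If the process never stops, then $(y_n,w_n)$ converges. Since the graph of $G$ is closed, the limit of $y_n$ is a step. If it stops and $\beta<1$, then (10) is the required bound. If it stops and $\beta=1$, then (10) forces $d_n=0$, because $4KM\varepsilon\le1/2$. ∎

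*Proof of Theorem 2.3.* The mapping

$$\Lambda(y)=f(x^*)+\nabla f(x^*)(y-x^*)+F(y)$$

has a closed convex graph. It differs from $f+F$ by a function that vanishes at $x^*$ and has strict derivative zero there. Such a perturbation preserves the pseudo-Lipschitz property of the inverse [8, Corollary 2]. So there are $M,b>0$ such that $\Lambda^{-1}(w)$ meets $\mathbb B_{M\|w\|}(x^*)$ whenever $\|w\|\le b$.

Let $\nabla f$ have modulus $\omega$ on $\mathbb B_\varrho(x^*)$. Take $\varepsilon=\|x-x^*\|$ so small that

$$\varepsilon\le\varrho/(2D+1),\qquad3\varepsilon\omega(\varepsilon)\le b,\qquad3M\omega(\varepsilon)\le1.$$

Put $Q(y)=H(x,y)-f(x^*)-\nabla f(x^*)(y-x^*)$. Then

$$Q(y)=f(x)-f(x^*)-\nabla f(x^*)(x-x^*)+\tfrac12\big(\nabla f(x)+\nabla f(y)-2\nabla f(x^*)\big)(y-x),$$

so $\|Q\|\le3\varepsilon\omega(\varepsilon)$ on $\mathbb B_\varepsilon(x^*)$.

Let $\varphi=y^*\circ f$, where $y^*\in Y^*$. By Lemma 2.7, $\varphi$ is weakly sequentially continuous on $\mathbb B_\varepsilon(x^*)$. So is the function $y\mapsto\nabla\varphi(y)(y-x)$, because on this ball it is the uniform limit, as $s\downarrow0$, of

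$$\frac{\varphi(y)-\varphi(y-s(y-x))}{s}.$$

Hence $Q$ is weak-to-weak sequentially continuous on $\mathbb B_\varepsilon(x^*)$.

The ball $B=\mathbb B_{3M\varepsilon\omega(\varepsilon)}(x^*)$ is contained in $\mathbb B_\varepsilon(x^*)$, and is compact and metrizable in the weak topology. The mapping

$$y\mapsto\Lambda^{-1}(-Q(y))\cap B$$

has nonempty convex values on $B$. Its graph is weakly closed, since the graph of $\Lambda$ is closed and convex. A set-valued self-map with these properties, on a compact convex subset of a Hausdorff locally convex space, has a fixed point by the Fan-Glicksberg theorem [10].

This fixed point $y$ satisfies $0\in Q(y)+\Lambda(y)=H(x,y)+F(y)$ and $\|y-x^*\|\le3M\varepsilon\omega(\varepsilon)$. Since $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, repeating the construction from a sufficiently close starting point gives a superlinearly convergent sequence. ∎

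## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach space theory*, Springer, New York, 2006.

[2] D. Azagra and M. Cepedello Boiso, *Smooth Lipschitz retractions of starlike bodies onto their boundaries in infinite-dimensional Banach spaces*, Bull. London Math. Soc. **33** (2001), 443–453.

[3] S. Burnet, C. Jean-Alexis, and A. Pietrus, *Exact and inexact Hummel-Seebeck method for variational inclusions*, Advances in Analysis **2** (2017), 257–266.

[4] C. Cabuzel and A. Pietrus, *Solving variational inclusions by a multipoint iteration method under center-Hölder continuity conditions*, Appl. Math. (Warsaw) **34** (2007), 493–503.

[5] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.

[6] J. Diestel, *Sequences and series in Banach spaces*, Springer, New York, 1984.

[7] J. Dieudonné, *Deux exemples singuliers d'équations différentielles*, Acta Sci. Math. (Szeged) **12** (1950), 38–40.

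[8] A. L. Dontchev and W. W. Hager, *An inverse mapping theorem for set-valued maps*, Proc. Amer. Math. Soc. **121** (1994), 481–489.

[9] M. H. Geoffroy, C. Jean-Alexis, and A. Pietrus, *A Hummel-Seebeck type method for variational inclusions*, Optimization **58** (2009), 389–399.

[10] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. **3** (1952), 170–174.

[11] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl. **9** (1975), 53–55.

[12] P. Hájek, *Smooth functions on $c_0$*, Israel J. Math. **104** (1998), 17–27.

[13] P. M. Hummel and C. L. Seebeck Jr., *A generalization of Taylor's expansion*, Amer. Math. Monthly **56** (1949), 243–247.

[14] R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math. **41** (1972), 409–419.

[15] C. Jean-Alexis, *A cubic method without second order derivative for solving variational inclusions*, C. R. Acad. Bulg. Sci. **59** (2006), 1213–1218.

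[16] C. Jean-Alexis and A. Pietrus, *Superquadratic convergence of a Hummel-Seebeck type method*, Rev. Colombiana Mat. **43** (2009), 1–8.

[17] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[18] A. Pietrus, *Generalized equations under mild differentiability conditions*, Rev. R. Acad. Cienc. Exactas Fís. Nat. **94** (2000), 15–18.

[19] B. S. Tsirelson, *Not every Banach space contains an imbedding of $\ell_p$ or $c_0$*, Funct. Anal. Appl. **8** (1974), 138–141.

[20] J. Wells, *Differentiable functions on $c_0$*, Bull. Amer. Math. Soc. **75** (1969), 117–118.
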